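# A Short Proof of the Convergence Theorem for Sieve Value Function Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieve value function iteration approximates the value function of a dynamic program by nearly minimizing a computable Bellman residual over a simple class of functions. We give a short proof of the main theorem of Arcidiacono, Bayer, Bugni, and James (2012) on its (a) consistency, (b) rate of convergence, and (c) error bound. Their constants and their assumptions are unchanged: the Bellman operator is a contraction, the computed distance is comparable to the true one, and the comparison, optimization, and sieve errors vanish. The proof consists of two chains of three steps, joined by one substitution. It streamlines a known argument and does not rest on a new principle. A three-state example shows that the error bound can hold with equality.

**Keywords:** Bellman residual, Sieve approximation, Contraction mapping, Value function.

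**JEL Codes:** C02, C61, C63

## 1 Introduction

When the state space of a dynamic model is large, the Bellman equation can only be solved approximately. A natural strategy is to search a tractable family of functions for one that nearly satisfies the equation. The researcher then needs to know that the selected function is close to the value function.

Arcidiacono, Bayer, Bugni, and James (2012), henceforth ABBJ, provide this guarantee for a method they call sieve value function iteration (SVFI). Their main result is their Theorem 3.1, together with the explicit bound in their Lemma 3.1. It allows for a nonlinear sieve, several iterations of the Bellman operator, inexact minimization, and an objective computed in a distance in which the operator need not contract.

This paper proves the same result in fewer steps. The starting observation is that the residual $d(\theta,\Gamma^k\theta)$ and the error $d(\theta,V)$ are two sides of a triangle whose third side is at most $\beta^k$ times the error. Under the assumptions of ABBJ, restated in Section 3.1, we obtain:

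1. *A bracket for the objective:* the computed objective lies between two increasing affine functions of the true error.
2. *The convergence theorem:* inserting this bracket on the two sides of the inequality that defines SVFI gives the error bound, the rate, and consistency.
3. *Attainment of the bound:* when the comparison constants satisfy $K_1\le K_2$, a three-state example attains the bound. The proof of the theorem does not use this example.

The ingredients have a long history. The bound on the error in terms of the Bellman residual appears in Williams and Baird (1993); see also Scherrer (2010). Comparing an approximation with a provably better one, in order to bound its error from both sides, is standard in finite element analysis under the "saturation assumption" (Bank and Smith (1993)). Passing from two-sided bounds to near-optimality follows the pattern of the lemma of Céa (1964). Kristensen, Mogensen, Moon, and Schjerning (2020) study a different sieve method, based on projected Bellman equations.

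Apart from ABBJ, the closest arguments we know treat exact minimizers over linear classes in finite models. Lee and Yang (2026, Proposition 3) bracket a least squares Bellman objective by quadratic functions of the error. Yang, Lim, and Lee (2026, Lemma 9 and Theorem 10) bracket the residual in a norm in which the operator contracts with modulus $q$, and deduce near-optimality with the factor $(1+q)/(1-q)$. Like ABBJ, they derive the two halves of the bracket separately, using the reverse triangle inequality for the lower half only. Neither result covers the full ABBJ theorem.

The gain here is one of economy, and it is modest because the original proof is already elementary. ABBJ reach their bound by combining four derivations with twelve steps in all, invoking the contraction and the fixed point twice each. We invoke each once, obtain both halves of the bracket from the same line, and finish with a single chain. If a simpler proof is taken to mean one based on a different idea, we have not found one.

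Section 2 sets up the problem, Section 3 states the assumptions and results, and Section 4 concludes. Appendix A contains the proofs. We do not revisit ABBJ's results on finite horizons or estimation.

## 2 The dynamic decision problem

An agent in state $s\in S$ selects an action from a finite set $A(s)$, receives utility $u(s,a)$, and discounts the future at $\beta\in(0,1)$. In the notation of ABBJ, the Bellman operator is

$$
[\Gamma\theta](s)=\max_{a\in A(s)}\{u(s,a)+\beta E(F(\theta,s')\mid s,a)\}. \tag{2.1}
$$

Here $s'$ is the next state and $F$ is a known functional, the simplest case being $F(\theta,s')=\theta(s')$. The operator acts on a set $\mathcal F$ of real functions on $S$, equipped with a metric $d$. The value function $V\in\mathcal F$ solves $\Gamma V=V$.

The researcher searches over nonempty sieve spaces $\Theta_n\subseteq\mathcal F$ and measures distances with a pseudo-metric $d_n$. For a fixed number of iterations $k\ge1$, the objective is

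$$
Q_n(\theta)\equiv d_n(\theta,\Gamma^k\theta). \tag{2.2}
$$

Both $\Theta_n$ and $d_n$ may be random.

## 3 Approximation in infinite horizon problems

### 3.1 Assumptions

The following are the four assumptions of ABBJ, with their numbering.

**Assumption A.1.** The space $(\mathcal F,d)$ is complete, and $\Gamma:\mathcal F\to\mathcal F$ satisfies $d(\Gamma f,\Gamma h)\le\beta\,d(f,h)$ for all $f,h\in\mathcal F$.

**Assumption A.2.** There are constants $K_1,K_2>0$ such that, for all $n$ and all $f,h\in\mathcal F$,

$$
K_1d_n(f,h)-\eta_{1,n}\le d(f,h)\le K_2d_n(f,h)+\eta_{1,n},
$$

where $\eta_{1,n}=O_p(\gamma_{1,n})$ and $\gamma_{1,n}\to0$.

**Assumption A.3.** For each $n$, some $\theta_n\in\Theta_n$ satisfies $Q_n(\theta_n)\le\inf_{\theta\in\Theta_n}Q_n(\theta)+\eta_{2,n}$, where $\eta_{2,n}=O_p(\gamma_{2,n})$ and $\gamma_{2,n}\to0$.

**Assumption A.4.** For each $f\in\mathcal F$, the sieve error $\eta_{3,n}(f)\equiv\inf_{\theta\in\Theta_n}d(\theta,f)$ is $O_p(\gamma_{3,n}(f))$, where $\gamma_{3,n}(f)\to0$.

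As in the proof of ABBJ, $K_1$, $K_2$, and $k$ do not vary with $n$.

We use one outside result. By the contraction mapping theorem, a contraction of a nonempty complete metric space into itself has exactly one fixed point (Stokey and Lucas (1989, Theorem 3.2)). It serves only to make $V$ well defined, which the statement of the theorem already presupposes.

### 3.2 Definition of the approximation

**Definition 3.1 (SVFI approximation).** An SVFI approximation is any $\hat\theta_n\in\Theta_n$ with

$$
Q_n(\hat\theta_n)\le\inf_{\theta\in\Theta_n}Q_n(\theta)+\eta_{2,n}. \tag{3.1}
$$

Assumption A.3 says that one exists.

### 3.3 Properties of the approximation

The first result shows that the objective tracks the true error, up to fixed factors and an additive term of order $\eta_{1,n}$.

**Lemma 3.1.** *Let Assumptions A.1 and A.2 hold. For every $\theta\in\mathcal F$,*

$$
\frac{(1-\beta^k)\,d(\theta,V)-\eta_{1,n}}{K_2}\;\le\;Q_n(\theta)\;\le\;\frac{(1+\beta^k)\,d(\theta,V)+\eta_{1,n}}{K_1}. \tag{3.2}
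$$

A function that nearly minimizes the objective therefore minimizes the error up to a fixed factor and small additive terms. This gives the next theorem, which contains both Lemma 3.1 and Theorem 3.1 of ABBJ.

**Theorem 3.1.** *Let Assumptions A.1–A.4 hold, and let $V$ be the fixed point of $\Gamma$. For each $n$, every SVFI approximation satisfies*

$$
d(\hat\theta_n,V)\le\frac{(1+K_2/K_1)\,\eta_{1,n}+K_2\,\eta_{2,n}+(K_2/K_1)(1+\beta^k)\,\eta_{3,n}(V)}{1-\beta^k}. \tag{3.3}
$$

*Consequently, with $\gamma_n\equiv\max\{\gamma_{1,n},\gamma_{2,n},\gamma_{3,n}(V)\}$:*

1. *$d(\hat\theta_n,V)=O_p(\gamma_n)$, so the rate of convergence is $\min\{\gamma_{1,n}^{-1},\gamma_{2,n}^{-1},\gamma_{3,n}^{-1}(V)\}$.*
2. *$d(\hat\theta_n,V)=o_p(1)$, so the approximation is consistent.*

The last result shows that the short argument loses nothing at this level of generality.

**Proposition 3.1.** *Fix $n$, $k\ge1$, $\beta\in(0,1)$, $0<K_1\le K_2$, $\eta_1,\eta_2\ge0$, and $\eta_3>0$. There are a three-state problem satisfying Assumption A.1, a pseudo-metric $d_n$ satisfying the inequalities of Assumption A.2, a sieve $\Theta_n$, and an SVFI approximation for which $(\eta_{1,n},\eta_{2,n},\eta_{3,n}(V))=(\eta_1,\eta_2,\eta_3)$ and Eq. (3.3) is an equality.*

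The example uses a two-point sieve and a specially chosen pseudo-metric. It does not rule out better constants for linear sieves or particular norms.

## 4 Conclusion

Under the assumptions of ABBJ, the convergence theorem for SVFI follows from one two-sided comparison between the computed objective and the true error. That comparison needs a single application of the reverse triangle inequality and of the contraction property. When $K_1\le K_2$, the resulting constants cannot be lowered without further assumptions.

## Appendix A Technical appendix

Write $q\equiv\beta^k<1$. All inequalities hold realization by realization.

**Proof of Lemma 3.1.** The reverse triangle inequality, the identity $\Gamma^kV=V$, and Assumption A.1 give, in that order,

$$
|d(\theta,\Gamma^k\theta)-d(\theta,V)|\le d(\Gamma^k\theta,V)=d(\Gamma^k\theta,\Gamma^kV)\le q\,d(\theta,V).
$$

So $r\equiv d(\theta,\Gamma^k\theta)$ lies between $(1-q)\,d(\theta,V)$ and $(1+q)\,d(\theta,V)$. Substitute these bounds into Assumption A.2, which at the pair $(\theta,\Gamma^k\theta)$ reads $(r-\eta_{1,n})/K_2\le Q_n(\theta)\le(r+\eta_{1,n})/K_1$. □

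**Proof of Theorem 3.1.** We have

$$
\frac{(1-q)\,d(\hat\theta_n,V)-\eta_{1,n}}{K_2}\le Q_n(\hat\theta_n)\le\inf_{\theta\in\Theta_n}Q_n(\theta)+\eta_{2,n}\le\frac{(1+q)\,\eta_{3,n}(V)+\eta_{1,n}}{K_1}+\eta_{2,n},
$$

where the first step is the lower bound in Eq. (3.2), the second is Eq. (3.1), and the third is the upper bound in Eq. (3.2) after taking the infimum over $\Theta_n$. Solving for $d(\hat\theta_n,V)$ gives Eq. (3.3). Its right side is a fixed linear combination of three $O_p(\gamma_n)$ terms, which proves part 1. Part 2 follows because $\gamma_n\to0$. □

**Proof of Proposition 3.1.** Take $S=\{1,2,3\}$, a single action, zero utility, $F(\theta,s')=\theta(s')$, and deterministic transitions $1\to1$, $2\to3$, $3\to3$. Let $\mathcal F=\mathbb R^3$ with the sup-norm metric. Then Assumption A.1 holds, $V=0$, and $\Gamma^kf=q(f_1,f_3,f_3)$.

Let $b$ be the right side of Eq. (3.3) evaluated at $(\eta_1,\eta_2,\eta_3)$. Since $K_2\ge K_1$, we have $b\ge\eta_3$ and $(1-q)b\ge\eta_1$. Set

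$$
\hat\theta_n=(b,0,0),\qquad g=(0,-\eta_3,\eta_3),\qquad\Theta_n=\{\hat\theta_n,g\}.
$$

Then $d(\hat\theta_n,V)=b$ and $\eta_{3,n}(V)=\eta_3$. It remains to construct $d_n$ so that Assumption A.2 and Eq. (3.1) hold.

Let $c(x)$ be the point of $[qb,\,qb+\eta_1]$ nearest to $x$, and put $\phi(x)=x-c(x)$. For $x\ge y$ we have $0\le c(x)-c(y)\le\min\{x-y,\eta_1\}$. Hence, for all $x$ and $y$,

$$
|x-y|-\eta_1\le|\phi(x)-\phi(y)|\le|x-y|.
$$

Define

$$
d_n(f,h)=\max\left\{\frac{|\phi(f_1)-\phi(h_1)|}{K_2},\ \frac{|f_2-h_2|+\eta_1\,1[f_2\ne h_2]}{K_1},\ \frac{|f_3-h_3|}{K_1}\right\}.
$$

This is a maximum of pseudo-metrics, and so is a pseudo-metric. Because $K_1\le K_2$, its $i$th entry $t_i$ satisfies $K_1t_i-\eta_1\le|f_i-h_i|\le K_2t_i+\eta_1$. Maximizing over $i$ gives the inequalities of Assumption A.2.

Finally, $\Gamma^kg=(0,q\eta_3,q\eta_3)$ and $\Gamma^k\hat\theta_n=(qb,0,0)$. Also $\phi(qb)=0$ and, since $b\ge qb+\eta_1$, $\phi(b)=(1-q)b-\eta_1$. Therefore

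$$
Q_n(g)=\frac{(1+q)\eta_3+\eta_1}{K_1},\qquad Q_n(\hat\theta_n)=\frac{(1-q)b-\eta_1}{K_2}=Q_n(g)+\eta_2,
$$

where the last equality is the definition of $b$. Thus $\hat\theta_n$ satisfies Eq. (3.1) and attains the bound in Eq. (3.3). □
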